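# A Short Regret Analysis for Learning in Inventory Systems with Random Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Shi, and Duenyas (2020) introduced the data-driven random capacity algorithm (DRC) for a single-product backlogging system with unknown demand and capacity distributions. Their main theorem bounds its expected $T$-period regret by $O(\sqrt T)$. It assumes that demands and capacities are bounded, independent, and i.i.d. over time, that mean capacity exceeds mean demand, and that the optimal base-stock level lies in a known interval. We give a short, self-contained proof for the same algorithm, under the same assumptions, and for every step-size constant. The proof consists of one deterministic inequality and one application of Hoeffding's inequality. It uses no renewal theory and no auxiliary queue. The bound has an explicit constant and holds even against the best base-stock level in that interval chosen in hindsight.

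*Key words:* inventory; random capacity; online gradient descent; regret analysis; sample-path bounds

## 1. Introduction

A firm with limited production capacity cannot always reach the inventory level it wants, and a shortfall in one period can persist for many more. This complicates learning. The effect of a target level is spread over a random number of periods, a newly computed target may be out of reach, and capacity is fully observed only when it is exhausted.

Chen, Shi, and Duenyas (2020), henceforth CSD, addressed these difficulties with the DRC algorithm. It takes one gradient step per production cycle on a *virtual* target, which the *implemented* target follows as far as capacity allows. Their Theorem 1 states that the regret of DRC is $O(\sqrt T)$. This study gives an elementary proof of that theorem.

### 1.1. Main Results and Connections to Prior Work

Beyond the usual leading term of gradient descent, DRC incurs three errors. They come from the squared cycle gradients, from the lag between the two targets, and from changes in the implemented target. CSD treat them in three propositions. Their argument uses moments of cycle lengths, Wald's identity, domination of the lag by a Lindley process, comparison with a GI/GI/1 queue, and the busy-period bound of Loulou (1978).

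Our proof (Section 5) replaces these tools with two observations.

1. **One quantity bounds all three errors.** On every sample path, each error is controlled by the distance the virtual target could have moved since the firm last attained it.
2. **That last time cannot be far back.** The plant has run at full capacity ever since, yet inventory has risen by at most $\bar s$, the upper bound on the targets. A long window with so little surplus capacity is exponentially unlikely.

We use none of the lemmas of CSD. The argument also avoids two steps of theirs that need more than their assumptions provide.

- Their Section 5.2 treats a cycle's step size as independent of its gradient, although both depend on the cycle length.
- Their Lemma 6 requires a queue with utilization below one. By Wald's identity that utilization is $(h\vee b)/(\mathbb E[U]-\mathbb E[D])$, in the notation of Section 2, which their assumptions do not restrict.

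Probability enters our proof only once, so the distributional assumptions are easy to relax. Section 6 does this for bounded nonstationary data with uniformly positive conditional surplus capacity, and for i.i.d. data with finite variance. In both cases the benchmark is the best fixed base-stock level in $[0,\bar s]$.

### 1.2. Relevant Literature

**Capacitated inventory systems.** Ciarallo et al. (1994) established the optimality of base-stock policies under random capacity and introduced production cycles. It is classical that the shortfall from a base-stock level does not depend on that level (see, e.g., Tayur 1992). The cycle alignment in our Lemma 1 is the design principle of CSD, and we reprove it. Looking backward over windows of the input is a standard device that goes back to Loynes (1962).

**Learning algorithms for inventory systems.** The gradient descent inequality below is due to Zinkevich (2003). Huh and Rusmevichientong (2009) and Shi et al. (2016) bounded the gap between a virtual and an implemented level by the target's movement over a queueing busy period. Hihat et al. (2023) analyzed cyclic gradient updates without i.i.d. demand.

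Closest in technique are Ichikawa et al. (2026) and Pineci and Xu (2026), who charge this gap to the target's movement over a sell-out period or a clearing window. Our treatment of the lag is a version of that idea. Their capacity constraints limit the stock held, and their orders are filled in full, so their results do not cover DRC. What we add is that a single window, defined by demands and capacities alone, controls all three errors of DRC. We are not aware of an earlier simplification of the proof of CSD.

### 1.3. Organization and General Notation

Sections 2–4 describe the model, the benchmark, and the algorithm. Section 5 contains the whole proof, Section 6 gives extensions, and Section 7 concludes. We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, and $\mathrm{Proj}$ for the projection onto $[0,\bar s]$.

## 2. Inventory Control with Uncertain Capacity

In period $t$ the firm starts with inventory $x_t$. It produces at most $U_t\ge0$ units at unit cost $c\ge0$, and it may salvage units at unit value $\theta\le c$. Call the resulting inventory $y_t$. Demand $D_t\ge0$ is then observed and unmet demand is backlogged, so $x_{t+1}=y_t-D_t$. The holding and backlogging cost is $L(y_t-D_t)$, where

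$$L(v)=\max\{hv,\,-bv\},\qquad h,b>0 .$$

The firm sees $U_t$ only if it uses all of it.

If the firm produces and salvages in the same period, we charge both transactions. Since $\theta\le c$, netting them would only lower its cost, so our bound holds under either convention. Set $H=h\vee b$ and $\bar c=c\vee|\theta|$.

**Assumption 1.**

(a) The sequences $(D_t)$ and $(U_t)$ are i.i.d. and independent of each other.

(b) $D_t\in[0,\bar d]$, $U_t\in[0,\bar u]$, and $\mu=\mathbb E[U_t]-\mathbb E[D_t]>0$.

(c) The clairvoyant optimal base-stock level $s^*$ lies in a known interval $[0,\bar s]$.

This is Assumption 1 of CSD, except that we do not require continuous distributions.

## 3. The Clairvoyant Benchmark

The base-stock system with level $s\in[0,\bar s]$ starts at $s$ and returns to it whenever capacity permits:

$$x^s_1=y^s_1=s,\qquad x^s_{t+1}=y^s_t-D_t,\qquad y^s_{t+1}=s\wedge(x^s_{t+1}+U_{t+1}).$$

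Let $V_T(s)$ be its total cost over $T$ periods, and let $V_T$ be the total cost of DRC on the same demands and capacities. The clairvoyant system of CSD (their Section 4.2) is the case $s=s^*$, and the regret is

$$\mathcal R_T=\mathbb E\,[V_T-V_T(s^*)].$$

CSD write $x_t$ for the state of both systems in their displayed definition of regret. As in their text, each system here carries its own inventory. The only property of $s^*$ that we use is $s^*\in[0,\bar s]$.

## 4. The Data-Driven Random Capacity Algorithm

DRC divides time into cycles $I_j=\{\tau_j,\dots,t_j\}$. Cycle $j$ has a virtual target $z_j$ and an implemented target $s_j$, which CSD denote by $\hat s_{\tau_j}$ and $s_{\tau_j}$. Fix any $\gamma>0$.

**Step 0 (Initialization).** Set $\tau_1=1$ and $y_1=s_1=z_1=x_1\in[0,\bar s]$.

**Step 1 (Candidate target).** At the end of period $t\in I_j$, take an evaluation point $\hat y_t\in[y_t,\;y_t+z_j-s_j]$. Set $g_t=h$ if $\hat y_t\ge D_t$, and $g_t=-b$ otherwise. Compute

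$$z=\mathrm{Proj}\Big(z_j-\frac{\gamma}{\sqrt t}\sum_{k=\tau_j}^{t}g_k\Big).$$

**Step 2 (Production).** In period $t+1$, try to produce up to $s_j\vee z$.

- If $x_{t+1}+U_{t+1}<s_j$, then $y_{t+1}=x_{t+1}+U_{t+1}$ and the cycle continues.
- Otherwise, salvage down to $z$ if $z<s_j$, and start cycle $j+1$ with

$$\tau_{j+1}=t+1,\qquad z_{j+1}=z,\qquad s_{j+1}=y_{t+1}=z\wedge(x_{t+1}+U_{t+1}).$$

**Remark 1.** The virtual inventory of CSD is the right endpoint $\hat y_t=y_t+z_j-s_j$, which is observable despite censoring. In the first period of a cycle, their displayed gradient formula may use another point of $[s_j,z_j]$, and allowing the whole interval covers both readings. The update uses the gradient of the entire cycle, as described and analyzed in their Sections 4.3 and 5.2. Their step size is $\gamma/\sqrt{t_j}$, because the first $j$ cycle lengths sum to $t_j$.

Given a horizon $T$, let $J$ be the cycle containing $T$. Truncate it by setting $t_J=T$, and let $z_{J+1}$ be the candidate computed in period $T$. Then for every $j\le J$,

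$$z_{j+1}=\mathrm{Proj}(z_j-\eta_jG_j),\qquad \eta_j=\frac{\gamma}{\sqrt{t_j}},\qquad G_j=\sum_{t\in I_j}g_t. \tag{1}$$

Two facts are immediate from Step 2. First, $y_t\le s_j\le z_j\le\bar s$ for $t\in I_j$. Second, $s_{j+1}$ lies between $s_j$ and $z_{j+1}$.

## 5. Performance Analysis

**Theorem 1.** *Under Assumption 1, for every $\gamma>0$ and $T\ge1$,*

$$\mathcal R_T\;\le\;\mathbb E\Big[V_T-\min_{s\in[0,\bar s]}V_T(s)\Big]\;\le\;\Big(\frac{\bar s^2}{2\gamma}+4\gamma H(H+\bar c)\,\kappa\Big)\sqrt T, \tag{2}$$

*where $\kappa=1+2\bar s/\mu+4(\bar u+\bar d)^4/\mu^4$. In particular, $\mathcal R_T=O(\sqrt T)$.*

**Remark 2.** The choice $\gamma=\bar s/\sqrt{8H(H+\bar c)\kappa}$ gives $\mathcal R_T\le\bar s\sqrt{8H(H+\bar c)\kappa T}$. This constant differs from the one in Remark 1 of CSD, which rests on their utilization condition.

For $0\le n<t$, define the surplus capacity over the last $n$ periods, and the associated window length, by

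$$S_{t,n}=\sum_{k=t-n+1}^{t}(U_k-D_{k-1}),\qquad N_t=1+\max\{0\le n<t:\ S_{t,n}\le\bar s\}.$$

Here $S_{t,0}=0$, so $N_t$ is well defined. It does not depend on the algorithm.

**Proposition 1.** *For all nonnegative demand and capacity sequences and all $s\in[0,\bar s]$,*

$$V_T-V_T(s)\le\frac{\bar s^2}{2\gamma}\sqrt T+2\gamma H(H+\bar c)\sum_{t=1}^T\frac{N_t}{\sqrt t}.$$

**Proposition 2.** *Under Assumption 1, $\mathbb E[N_t]\le\kappa$ for every $t$.*

Theorem 1 follows from these two propositions and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$.

### 5.1. Two Building Blocks

The first lemma says that within a cycle, DRC is a translate of the benchmark.

**Lemma 1.** *For $t\in I_j$ we have $y_t-y^s_t=s_j-s$. The production and salvage cost of DRC exceeds that of the benchmark by at most $\bar c\sum_{j<J}|s_{j+1}-s_j|$.*

*Proof.* In period 1 the identity holds and neither system produces. Suppose it holds at $t\in I_j$, so that $s_j-x_{t+1}=s-x^s_{t+1}\ge0$.

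If $U_{t+1}$ is less than this common deficit, both systems produce $U_{t+1}$ and the cycle continues. Otherwise, both produce the deficit and reach $s_j$ and $s$, respectively. DRC then produces or salvages a further $|s_{j+1}-s_j|$ units and starts cycle $j+1$ at $s_{j+1}$. In both cases the identity holds at $t+1$. ∎

Let $w_k=\gamma H/\sqrt k$. For $t\in I_j$, define

$$B_t=(z_j-s_j)+\sum_{k=\tau_j}^{t}w_k .$$

This is the current lag plus a bound on the step accumulated so far in the cycle. All three errors will be charged to it.

**Lemma 2.** *We have $|s_{j+1}-s_j|\le B_{t_j}$ for $j<J$, and $B_t\le2\gamma HN_t/\sqrt t$ for $t\le T$.*

*Proof.* By (1), $|z_{j+1}-z_j|\le\gamma H|I_j|/\sqrt{t_j}\le\sum_{k\in I_j}w_k$. Since $s_{j+1}$ lies between $s_j$ and $z_{j+1}$,

$$|s_{j+1}-s_j|+(z_{j+1}-s_{j+1})=|z_{j+1}-s_j|\le(z_j-s_j)+|z_{j+1}-z_j|\le B_{t_j}.$$

This proves the first claim. It also shows that $B_k\le B_{k-1}+w_k$ when period $k$ starts a new cycle. Within a cycle, the same relation holds with equality.

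Let $r\le t$ be the most recent start of a cycle $i$ with $s_i=z_i$. It exists because $s_1=z_1$. Then $B_r=w_r$, so

$$B_t\le\sum_{k=r}^t w_k\le2\gamma H\big(\sqrt t-\sqrt{r-1}\big)\le2\gamma H\,\frac{t-r+1}{\sqrt t}.$$

Each period $k\in(r,t]$ either continues a cycle or starts one below its virtual target. In both cases Step 2 gives $y_k=y_{k-1}-D_{k-1}+U_k$. Hence $S_{t,t-r}=y_t-y_r\le\bar s$, because $y_t\le\bar s$ and $y_r=z_i\ge0$. Therefore $t-r+1\le N_t$. ∎

### 5.2. Proof of Proposition 1

Let $t\in I_j$ and write $\hat y_t=y_t+\varepsilon$, where $0\le\varepsilon\le z_j-s_j$. The definitions of $L$ and $g_t$ give

$$L(y_t-D_t)\le L(\hat y_t-D_t)+b\varepsilon=g_t(\hat y_t-D_t)+b\varepsilon,\qquad L(y^s_t-D_t)\ge g_t(y^s_t-D_t).$$

Subtracting, and using Lemma 1 and $g_t+b\ge0$, we obtain

$$L(y_t-D_t)-L(y^s_t-D_t)\le g_t(s_j-s)+(g_t+b)\varepsilon\le g_t(z_j-s)+b(z_j-s_j). \tag{3}$$

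Next comes the standard gradient descent estimate. Put $a_j=(z_j-s)^2\le\bar s^2$. Projection does not increase the distance to $s$, so (1) gives $a_{j+1}\le a_j-2\eta_jG_j(z_j-s)+\eta_j^2G_j^2$. Since $1/\eta_j$ increases to $1/\eta_J=\sqrt T/\gamma$, summation by parts yields

$$\sum_{j=1}^JG_j(z_j-s)\le\sum_{j=1}^J\Big(\frac{a_j-a_{j+1}}{2\eta_j}+\frac{\eta_jG_j^2}{2}\Big)\le\frac{\bar s^2}{2\gamma}\sqrt T+\sum_{j=1}^J\frac{\eta_jG_j^2}{2}. \tag{4}$$

Moreover,

$$\frac{\eta_jG_j^2}{2}\le H\cdot\frac{|I_j|^2}{2}\cdot\frac{\gamma H}{\sqrt{t_j}}\le H\sum_{t\in I_j}\sum_{k=\tau_j}^tw_k, \tag{5}$$

because the double sum has at least $|I_j|^2/2$ terms, each at least $\gamma H/\sqrt{t_j}$.

Sum (3) over $t$ and apply (4), (5), and $b\le H$. The excess holding and backlogging cost is then at most $\bar s^2\sqrt T/(2\gamma)+H\sum_{t\le T}B_t$. By Lemmas 1 and 2, the excess production and salvage cost is at most $\bar c\sum_{t\le T}B_t$. Adding the two and using $B_t\le2\gamma HN_t/\sqrt t$ completes the proof. ∎

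### 5.3. Proof of Proposition 2

Hoeffding's (1963) inequality states that a sum of $n$ independent variables, each confined to an interval of length $R$, falls $v\ge 0$ or more below its mean with probability at most $e^{-2v^2/(nR^2)}$.

Take $R=\bar u+\bar d$ and $\lambda=\mu^2/(2R^2)$. For $2\bar s/\mu<n<t$,

$$\mathbb P(N_t-1=n)\le\mathbb P(S_{t,n}\le\bar s)\le\mathbb P(S_{t,n}\le n\mu/2)\le e^{-\lambda n}. \tag{6}$$

Hence

$$\mathbb E[N_t-1]\le\frac{2\bar s}{\mu}+\sum_{n\ge1}ne^{-\lambda n}=\frac{2\bar s}{\mu}+\frac1{4\sinh^2(\lambda/2)}\le\frac{2\bar s}{\mu}+\frac1{\lambda^2}=\kappa-1 .$$

This proves Proposition 2, and with it Theorem 1. ∎

## 6. Extensions

Proposition 1 makes no probabilistic assumption, so any uniform bound on $\mathbb E[N_t]$ gives a regret bound. Write $X_k=U_k-D_{k-1}$, with demands and capacities nonnegative.

**Corollary 1.** *The second inequality of (2) holds in each of the following cases, without Assumption 1.*

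*(a) For all $k\ge2$, $X_k\in[-\bar d,\bar u]$ and $\mathbb E[X_k\mid X_2,\dots,X_{k-1}]\ge\mu>0$. The constant $\kappa$ is unchanged.*

*(b) The $X_k$ are i.i.d. with mean $\mu>0$ and finite variance $\sigma^2$. Here $\kappa=1+2\bar s/\mu+2\sigma^2/\mu^2$.*

*Proof.* (a) Hoeffding's lemma states that $\mathbb E[e^{-u(X-\mathbb EX)}]\le e^{u^2R^2/8}$ when $X$ lies in an interval of length $R$. Applying it conditionally, term by term, gives $\mathbb E[e^{-uS_{t,n}}]\le e^{n(-u\mu+u^2R^2/8)}$ for $u>0$. Markov's inequality with $u=2\mu/R^2$ gives (6), and the rest is unchanged.

(b) Kingman (1962) showed that a random walk started at zero, with i.i.d. steps of mean $-m<0$ and variance $\sigma^2$, has expected supremum at most $\sigma^2/(2m)$. Thus $M_t=\max_{0\le n<t}(n\mu/2-S_{t,n})$ satisfies $\mathbb E[M_t]\le\sigma^2/\mu$. If $S_{t,n}\le\bar s$, then $n\mu/2\le\bar s+M_t$. Hence $N_t\le1+2(\bar s+M_t)/\mu$, and taking expectations gives $\mathbb E[N_t]\le\kappa$. ∎

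The rate is also unaffected if the clairvoyant system starts below its target, for example empty.

**Corollary 2.** *Under Assumption 1, if the clairvoyant system starts from any $x\in[0,s^*]$, the regret bound increases by at most $h\bar s\kappa$.*

*Proof.* Let $y'_t$ be its inventory after production, and let $\Delta_t=y^{s^*}_t-y'_t$. Both systems follow the same monotone, nonexpansive recursion, so $\Delta_t$ is nonincreasing and lies in $[0,s^*-x]$. The system started at $x$ therefore produces $s^*-x-\Delta_T\ge0$ more units in total. In period $t$ it saves at most $h\Delta_t\le h\bar s$ in holding and backlogging cost.

If $\Delta_t>0$, that system has used full capacity in periods $2,\dots,t$, so $S_{t,t-1}=y'_t-y'_1\le\bar s$. By (6), the expected number of such periods is at most $1+2\bar s/\mu+\sum_{n\ge1}e^{-\lambda n}\le\kappa$. ∎

## 7. Concluding Remark

The square-root regret of DRC follows from a deterministic gradient descent bound and a tail estimate for surplus capacity. Backlogging is used in Lemma 1, where it keeps the learner and the benchmark on the same cycles. The lost-sales problem posed by CSD lacks this alignment, and our argument does not settle it. For nonstationary data, Corollary 1 compares DRC only with fixed base-stock levels, and makes no claim about a fully dynamic optimal policy.

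## References

Chen, W., C. Shi, I. Duenyas. 2020. Optimal learning algorithms for stochastic inventory systems with random capacities. *Prod. Oper. Manag.* **29**(7): 1624–1649.

Ciarallo, F. W., R. Akella, T. E. Morton. 1994. A periodic review, production planning model with uncertain capacity and uncertain demand: Optimality of extended myopic policies. *Management Sci.* **40**(3): 320–332.

Hihat, M., S. Gaïffas, G. Garrigos, S. Bussy. 2023. Online inventory problems: Beyond the i.i.d. setting with online convex optimization. *Adv. Neural Inf. Process. Syst.* **36**.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**(301): 13–30.

Huh, W. T., P. Rusmevichientong. 2009. A nonparametric asymptotic analysis of inventory planning with censored demand. *Math. Oper. Res.* **34**(1): 103–123.

Ichikawa, K., K. Takemura, T. Matsuoka. 2026. Online inventory optimization in non-stationary environment. Cited here as described in Pineci and Xu (2026).

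Kingman, J. F. C. 1962. Some inequalities for the queue GI/G/1. *Biometrika* **49**: 315–324.

Loulou, R. 1978. An explicit upper bound for the mean busy period in a GI/G/1 queue. *J. Appl. Probab.* **15**(2): 452–455.

Loynes, R. M. 1962. The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.* **58**(3): 497–520.

Pineci, A., Y. Xu. 2026. Optimal hidden-target learning for online inventory optimization on general convex sets. arXiv:2606.14679.

Shi, C., W. Chen, I. Duenyas. 2016. Nonparametric data-driven algorithms for multiproduct inventory systems with censored demand. *Oper. Res.* **64**(2): 362–370.

Tayur, S. 1992. Computing the optimal policy for capacitated inventory models. *Stoch. Models* **9**: 585–598.

Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *Proc. 20th Internat. Conf. Machine Learning*, 928–936.
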